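# The value of a target in global optimization: sharp average-case costs for Gaussian objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract— This paper determines how many function evaluations a target value saves in global optimization. The objective is a Gaussian random field of Matérn-type smoothness $\nu\neq2$ on a box of fixed dimension $n$, evaluated without noise. The target exceeds the minimum value by an unknown amount, uniformly distributed in $[0,\delta]$ with $\delta\le1$. The least expected number of evaluations that gives mean error $\varepsilon$ is found up to constant factors, uniformly in $\delta$. It is $\ln(1/\varepsilon)+[\ln_+(\delta/\varepsilon)]^{1+n/(2\nu)}$ for $\nu<2$, and $\ln\ln(1/\varepsilon)+[\ln_+(\delta^2/\varepsilon)]^{n/(2\nu)}$ for $\nu>2$. With no target, the order is that for $\delta=1$. For $\nu>2$, a target with half the desired number of digits therefore reduces the cost exponentially, while any smaller fixed fraction of the digits leaves its order unchanged. In this case the optimal order is attained by a hybrid of global exploration and local refinement. The algorithms use function values only, and the lower bounds also allow derivatives and randomization. In particular, the known $\ln^2(1/\varepsilon)$ cost of minimizing Brownian motion is shown to be optimal.**

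## I. Introduction

Suppose that a costly, nonconvex function is to be minimized over a box,

$$\text{minimize } f(x),\qquad x\in B=[0,1]^n, \tag{1}$$

and that the user can supply an attainable *target value* $f_0$ near the minimum value $f^*$. Alimo, Beyhaghi and Bewley [1] built a hybrid scheme on this information. The target steers the global search of the Δ-DOGS method [2], and it decides when to switch to local refinement. They proved convergence, and argued that both the target and the local refinement make the search much faster. Targets also appear in [3], [4], [5]. Two quantitative questions arise: how much can a target save, and how accurate must it be?

There are two standard ways to measure the cost of (1). In the *worst case* over a ball of functions of finite smoothness, the cost is a power of $1/\varepsilon$ [6]. A target is of little use there, since a narrow well of known depth can still be anywhere. In the *average case*, $f$ is drawn from a Gaussian measure, as is assumed in kriging and Bayesian optimization. This is the setting considered here.

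Most average-case results concern Brownian motion with no target. Nonadaptive methods need of order $\varepsilon^{-2}$ evaluations [7], while adaptive methods beat every power of $1/\varepsilon$ [8]. Grill, Valko and Munos [9] achieved expected cost $O(\ln^2(1/\varepsilon))$. Calvin proved a lower bound of order $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$ for fixed budgets [10], and a lower bound on the expected cost for integrated Brownian motion [11]. In several variables, polynomial error rates are given in [12]. For smooth fields with a regular optimum, a nearly exponential rate holds with high probability [13]. The survey [14] lists the average behavior of adaptive methods as an open problem. The closest precedent for an exact target is the $\ln\ln(1/\varepsilon)$ average cost of univariate zero finding, due to Novak, Ritter and Woźniakowski [15].

This paper answers both questions for Gaussian fields of smoothness $\nu\ne2$, in the sense of Assumptions 1 and 2 below. The class includes the Matérn fields and, up to an additive constant, Brownian motion. Let $f_0-f^*$ be uniform in $[0,\delta]$, where $0\le\delta\le1$. Write $L=\ln(1/\varepsilon)$ and $\ln_+x=\ln\max(1,x)$. We prove that the least expected number of exact evaluations giving mean error $\varepsilon$ satisfies

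$$\operatorname{cost}(\varepsilon,\delta)\asymp
\begin{cases}
L+[\ln_+(\delta/\varepsilon)]^{1+n/(2\nu)}, & 0<\nu<2,\\[2pt]
\ln L+[\ln_+(\delta^2/\varepsilon)]^{n/(2\nu)}, & \nu>2.
\end{cases} \tag{2}$$

The constants depend on $n$ and on the law of $f$. The term $\delta^2$ has a simple origin. Once the target has been reached, an overlooked well must beat the current value by less than $\delta$. This restriction contributes a factor $\delta$ to its probability, and the loss from missing it is at most $\delta$.

Several ingredients come from earlier work. Refining the cells that may contain the minimum is standard [9], [13], [16]. So is hiding wells to obtain lower bounds, which is done across many scales for Lipschitz functions in [17], [18]. Lemma 1 is a continuous form of the isolation argument in [19]. Relating near-optimal points to the distribution of the minimizer goes back at least to Molchan [20]. The main new steps are scale-free moment bounds on the number of near-optimal cells, obtained without stationarity or a Markov property, and changes of measure that the target cannot detect.

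Section II fixes the model and reviews grid-based exploration. Section III presents the algorithms, and Section IV proves (2). Section V applies the result to standard fields, and Section VI concludes.

## II. A Brief Review of Gaussian Models and Grid-Based Exploration

Let $f$ be a centered Gaussian field on $B$ with continuous paths and covariance $K$. Distances are measured in the maximum norm.

*Definition 1:* An *algorithm* knows the law of $f$ and the numbers $\varepsilon$ and $\delta$. It receives $f_0=f^*+\delta\zeta$, where $\zeta$ is uniform in $[0,1]$ and independent of $f$. It chooses points of $B$ by measurable, adaptive and possibly randomized rules. An evaluation at $x$ returns $f(x)$. It may also return other data determined by $f$ on arbitrarily small neighborhoods of $x$, such as any derivatives that exist. The algorithm stops after $T$ evaluations and outputs $\hat x\in B$. Its *mean error* is $\mathbb E[f(\hat x)-f^*]$. The infimum of $\mathbb ET$ over algorithms with mean error at most $\varepsilon$ is denoted $\operatorname{cost}(\varepsilon,\delta)$.

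We use the following facts from [21]. Let $\mathcal H$ be the Cameron–Martin space of $f$. Each $\psi\in\mathcal H$ corresponds linearly to a centered Gaussian variable $I(\psi)$, with variance $\|\psi\|_{\mathcal H}^2$ and $\mathbb E[I(\psi)f(y)]=\psi(y)$. For measurable $F\ge0$,

$$\mathbb E\big[F(f)e^{I(\psi)}\big]=e^{\|\psi\|_{\mathcal H}^2/2}\,\mathbb EF(f+\psi), \tag{3}$$

$$\mathbb EF(f)=\mathbb E\big[F(f-\psi)\,e^{I(\psi)-\|\psi\|_{\mathcal H}^2/2}\big]. \tag{4}$$

If $\psi_1,\dots,\psi_r\in\mathcal H$ are linearly independent, with Gram matrix $\Gamma$, then

$$f=g+\sum_i\xi_i\psi_i,\qquad \Gamma\xi=(I(\psi_i))_{i\le r}, \tag{5}$$

where $\xi\sim N(0,\Gamma^{-1})$ is independent of the field $g$.

*Definition 2:* The *cells* of level $j\ge0$ are the closed dyadic subcubes of $B$ of side $h_j=2^{-j}$. For each such cell $Q$, fix a *patch* $\hat Q\subseteq B$. This is a cube of side $\min(1,15h_j)$ that contains all points of $B$ within distance $7h_j$ of $Q$.

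For a cube $S\subseteq B$, let $\Pi_Sf$ be the polynomial of degree at most $q$ in each variable that interpolates $f$ on the uniform grid of $(q+1)^n$ points of $S$. The constants $q$ and $\nu$ are those of Assumption 2 below. The *surrogate* of $Q$ is $p_Q=\Pi_{\hat Q}f$.

Throughout a run, $z$ is the best point evaluated so far and $v=f(z)$. Ties are broken lexicographically. By analogy with [1], the *search function* of a level-$j$ cell is

$$s_Q(x)=\frac{p_Q(x)-v}{h_j^\nu}.$$

> **Algorithm 1** Exploration from level $i_0$ to level $i_1$ with threshold $u\ge1$, given some active cells of level $i_0$.
>
> For $i=i_0,\dots,i_1$:
>
> 1. Process each active cell $Q$: construct $p_Q$, and evaluate $f$ at a minimizer of $p_Q$ over $Q$.
> 2. Retain the active cells with $\min_Qs_Q\le u$. Their children are the active cells of level $i+1$.
>
> The *candidate set* is the union of $\{x\in Q:s_Q(x)\le u\}$ over the cells retained at level $i_1$.

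*Remark 1:* Processing a cell takes at most $(q+1)^n+1$ evaluations, so it suffices to count processed cells.

## III. Accelerating the Search Using a Target Value

In both algorithms below, $A$ is a sufficiently large integer that depends only on the law of $f$.

### A. Rough objective functions

For $\nu<2$, a high threshold at every level would be expensive. The target allows the search to use a low threshold, and to back up only when progress stalls.

For $j\ge0$ and $k\ge1$, let $\operatorname{Search}(j,k)$ denote Algorithm 1 with

$$i_0=\max(0,j-Ak),\qquad i_1=j+k,\qquad u=A\sqrt k.$$

It starts from the cells within distance $3h_{i_0}$ of $z$, of which there are at most $8^n$. It is cut off if it attempts to process more than $2^k$ cells.

> **Algorithm 2** Target-guided exploration, for $\nu<2$.
>
> 0. Evaluate $f$ at the center of $B$. Put $\delta'=\max(\delta,\varepsilon)$, and let $J$ be the largest level with $h_J^\nu\ge\delta'$.
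> 1. For each stage $j=0,\dots,J$, call $\operatorname{Search}(j,k)$ for $k=1,2,\dots$ until $v\le f_0+h_j^\nu$.
> 2. Call $\operatorname{Search}(J,k)$ with $k=1+\lceil(2/\nu)\log_2(\delta'/\varepsilon)\rceil$, and output $z$.
>
> With no target, take $\delta=1$ and omit step 1.

### B. Smooth objective functions

For $\nu>2$, local refinement can skip levels. Fix $1<\theta<\min(2,\nu/2)$, and define

$$\gamma=\nu/2-\theta,\qquad k=1+\lceil\ln_+(\delta^2/\varepsilon)\rceil,\qquad u_i=A\sqrt{k+i},\qquad i^+=\lceil\theta i\rceil.$$

> **Algorithm 3** Hybrid of global exploration and local refinement, for $\nu>2$.
>
> 0. Set $m=m_0:=1+\lceil\gamma^{-1}\log_2k\rceil$.
> 1. *Explore.* Run Algorithm 1 from the cell $B$ to level $m$, with threshold $u_m$. Call its candidate set $X_m$, and set $i=m$.
> 2. *Refine.* Replace $i$ by $i^+$. Take a level-$i$ cell $Q$ containing $z$, and put $P_i=\hat Q$. Construct $p_Q$, and evaluate $f$ at a minimizer of $p_Q$ over $P_i$. Set $X_i=\{x\in P_i:s_Q(x)\le u_i\}$. Repeat this step until $h_i\le\varepsilon$.
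> 3. *Test.* Output $z$ if both conditions below hold. Otherwise increase $m$ by one and start a new round at step 1.
>    - (a) $v\le f_0+\varepsilon$.
>    - (b) For all consecutive levels $i,i^+$ of this round with $i\ge m$, the patch $P_{i^+}$ contains $X_i$ and all points of $B$ within distance $h_{i^+}$ of the final point $z$.
>
> With no target, take $\delta=1$ and omit condition (a).

## IV. Analysis

Two properties are established in this section:

1. Algorithms 2 and 3 achieve the costs in (2).
2. No algorithm improves on these costs by more than a constant factor.

The assumptions say that $f$ is neither smoother nor rougher than order $\nu>0$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and the law of $f$, and that may change from line to line.

*Assumption 1:* Every $\psi\in C_c^\infty(\mathbb R^n)$ restricts to an element of $\mathcal H$, and $\|\psi\|_{\mathcal H}\le C\|\psi\|_{H^{\nu+n/2}(\mathbb R^n)}$, where the last norm is the Sobolev norm.

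*Assumption 2:* There is an integer $q\ge1$ with the following property. For every $y\in B$ and every cube $S\subseteq B$ of side $h$, the function $K(\cdot,y)$ is within $Ch^{2\nu}$ on $S$ of a polynomial of degree at most $q$.

***Theorem 1:*** Under Assumptions 1 and 2 with $\nu\ne2$, there is $\varepsilon_0>0$ such that (2) holds for all $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le1$. The constants do not depend on $\varepsilon$ or $\delta$. If no target is supplied, the optimal cost has the order given by (2) at $\delta=1$.

### A. Establishing the geometry of the near-optimal set

*Definition 3:* For a cell $Q$ of level $j$, put

$$d_Q=h_j^{-\nu}\big(\min_Qf-f^*\big),\qquad e_Q=h_j^{-\nu}\max_{\hat Q}|f-p_Q|.$$

Let $N_j(s)$ be the number of level-$j$ cells with $d_Q\le s$, and write $N_j=N_j(1)$. Let $D(t)$ be the diameter of $\{x\in B:f(x)\le f^*+t\}$.

For a cube $S$, let $\lambda S$ be its concentric dilation by $\lambda$. By translating and scaling one fixed smooth function, choose bumps $0\le\varphi_S\le1$ that equal $1$ on $2S$ and have compact support in the interior of $3S$. If $S$ has side $h\le1$, Assumption 1 gives

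$$\|\psi_S\|_{\mathcal H}\le C,\qquad\text{where }\psi_S=h^\nu\varphi_S. \tag{6}$$

*Lemma 1:* If the event $F$ is determined by the variables $e_Q$, then for all $t,r>0$,

$$\mathbb P(F\cap\{D(t)>r\})\le Ctr^{-2}\,\mathbb P(F).$$

In particular, $f$ almost surely has a unique minimizer $x^*$.

*Proof:* Use (5) to write $f(x)=g(x)+b\cdot x$. Interpolation reproduces linear functions, so $F$ is determined by $g$.

Fix $g$ and all components of $b$ except $\beta=b_l$, whose conditional density is at most $C$. Let $X(\beta)\in[0,1]$ be the $l$th coordinate of a minimizer. Comparing the minimizers for two values of $\beta$ shows that $X$ is nonincreasing.

Put $a=4t/r$. If $f(x)\le f^*+t$ at the parameter $\beta$, comparing $x$ with the minimizers at $\beta\pm a$ gives

$$X(\beta+a)-r/4\le x_l\le X(\beta-a)+r/4.$$

So if the $l$th coordinates of two such points differ by more than $r$, then $X(\beta-a)-X(\beta+a)>r/2$. The integral of this difference over $\beta\in\mathbb R$ is at most $2a$. The offending $\beta$ therefore have measure at most $16t/r^2$. Sum over $l$. Letting $t\to0$ gives uniqueness. ∎

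The next lemma is the main tool. Its bounds do not depend on the level.

*Lemma 2:* The following hold for every level $j$, with $h=h_j$.

1. For all $s\ge1$ and all integers $p\ge1$, $\|N_j(s)\|_{L^p}\le C_ps^{n/\nu}$.
2. For each level-$j$ cell $Q$, let $\chi_Q$ be deterministic, with $\|\chi_Q\|_{\mathcal H}\le1$ and $\|\chi_Q\|_\infty\le h^\nu$. Then for $a,s\ge0$,
$$\sum_Q\mathbb P\big(d_Q\le a,\ |I(\chi_Q)|>s\big)\le C(1+a+s)^{n/\nu}e^{-s^2/2}. \tag{7}$$
3. For all $t>0$, $\mathbb P(D(t)>3h)\le C(t/h^\nu)^{1/2}$.

*Proof:* We begin with Property 1. Passing to ancestors at level $j'=\max(0,j-\lceil\nu^{-1}\log_2s\rceil)$ gives

$$N_j(s)\le Cs^{n/\nu}N_{j'}. \tag{8}$$

It thus suffices to bound the finite quantity $M_p=\max_{j\le J}\mathbb EN_j^p$ independently of $J$. We have $M_0=1$ and

$$\mathbb EN_j^p=\sum_Q\mathbb E\big[\mathbf 1_{\{d_Q\le1\}}N_j^{p-1}\big].$$

Split each term according to whether $I(2\psi_Q)\ge-w$, where $w>0$ will be chosen below.

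If $d_Q\le1$, then $f-2\psi_Q$ falls below $f^*$ on $Q$, so its minimizers lie in $3Q$. Also, subtracting $2\psi_Q$ changes $d_S$ by at most $2$ for every level-$j$ cell $S$. By (4), (6) and (8), the parts with $I(2\psi_Q)\ge-w$ sum to at most

$$Ce^{w}\sum_Q\mathbb E\big[\mathbf 1_{\{x^*\in3Q\}}N_j(3)^{p-1}\big]\le C^pe^wM_{p-1}.$$

Here we used that a point lies in at most $4^n$ of the cubes $3Q$.

In the other parts, insert the factor $e^{-w-I(2\psi_Q)}\ge1$ and apply (3). Their sum is at most

$$Ce^{-w}\sum_Q\mathbb E\big[\mathbf 1_{\{d_Q\le3\}}N_j(3)^{p-1}\big]=Ce^{-w}\,\mathbb EN_j(3)^p\le C^pe^{-w}M_p.$$

Choose $w$ so that $C^pe^{-w}\le1/2$. Then $M_p\le2C^pe^wM_{p-1}$, and Property 1 follows by induction.

For Property 2, apply (3) with $\psi=\pm s\chi_Q$. This shift changes $d_Q$ by at most $2s$, so

$$\mathbb P(d_Q\le a,\ \pm I(\chi_Q)>s)\le e^{-s^2/2}\,\mathbb P(d_Q\le a+2s).$$

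Sum over $Q$ and use Property 1.

For Property 3, we may assume that $\lambda=t/h^\nu\le1/4$. Put $G_Q=\inf_{B\setminus3Q}f-\min_Qf$. If $D(t)>3h$, then the event $E_Q=\{x^*\in Q,\ 0\le G_Q\le t\}$ occurs for some $Q$.

For $1\le i\le1/(2\lambda)$, subtracting $2i\lambda\psi_Q$ maps $E_Q$ into $\{2it\le G_Q\le(2i+1)t\}$. These events are disjoint, and each implies $x^*\in3Q$. By (4), for $w\ge0$,

$$\lfloor1/(2\lambda)\rfloor\;\mathbb P\big(E_Q,\ I(\psi_Q)\ge-w\big)\le Ce^w\,\mathbb P(x^*\in3Q).$$

Sum over $Q$, and use (7) for the parts with $I(\psi_Q)<-w$. This gives

$$\mathbb P(D(t)>3h)\le C\lambda e^w+Ce^{-cw^2}.$$

Take $w=\frac12\ln(1/\lambda)$. ∎

*Lemma 3:* The following hold for every level $j$.

1. Each level-$j$ cell satisfies $\mathbb P(e_Q>s)\le Ce^{-cs^2}$.
2. There is a random variable $U_j$ with $\mathbb P(U_j>s)\le Ce^{-cs^2}$ such that $e_Q\le\max(U_j,d_Q/2)$ for all level-$j$ cells.
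3. Let $V_j$ be the supremum of $f(x^*+y)-f^*$ over $\|y\|\le7h_j$ with $x^*\pm y\in B$. If $\nu\ne2$, then $\mathbb EV_j\le Ch_j^{\min(\nu,2)}$.

*Proof:* Let $S$ be a cube of side $a$, and let $x\in S$. The residual $f(x)-\Pi_Sf(x)$ equals $I(\chi)$, where

$$\chi(y)=K(x,y)-[\Pi_SK(\cdot,y)](x).$$

The operators $\Pi_S$ are uniformly bounded, so Assumption 2 gives $\|\chi\|_\infty\le Ca^{2\nu}$. Hence also $\|\chi\|_{\mathcal H}^2=\chi(x)-\Pi_S\chi(x)\le Ca^{2\nu}$.

Bisect $\hat Q$ repeatedly. The piecewise interpolants converge uniformly to $f$. The difference between those at depths $l$ and $l+1$ is bounded by $C$ times the largest absolute value among at most $C2^{ln}$ residuals. Each of these has the form $C(2^{-l}h_j)^\nu I(\chi)$, with $\chi$ admissible in (7). Thus $e_Q>s$ forces $|I(\chi)|>cs2^{l\nu/2}$ for some depth $l$ and one of its residuals.

For $s\ge1$, a union bound with ordinary Gaussian tails proves Property 1. The same union bound with (7) gives

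$$\sum_Q\mathbb P(d_Q\le4s,\ e_Q>s)\le Ce^{-cs^2}. \tag{9}$$

Define $U_j=\max\{e_Q:d_Q\le2e_Q\}$. If $U_j>s$, then for some $i\ge0$ there is a cell with $e_Q>2^is$ and $d_Q\le4\cdot2^is$. Summing (9) over these thresholds proves Property 2.

For Property 3, take nested cells $Q_i\ni x^*$ of levels $i=0,\dots,j$, and write $p_i=p_{Q_i}$. Then $e_{Q_i}\le U_i$, so $|p_{i+1}-p_i|\le(U_i+U_{i+1})h_i^\nu$ on $Q_{i+1}$. By equivalence of norms on polynomials, the second derivatives of $p_{i+1}-p_i$ are at most $C(U_i+U_{i+1})h_i^{\nu-2}$ within distance $7h_{i+1}$ of $x^*$.

Minimality gives $f(x^*+y)-f^*\le f(x^*+y)+f(x^*-y)-2f(x^*)$. Replacing $f$ by $p_j$ on the right, we obtain

$$V_j\le4U_jh_j^\nu+Ch_j^2\Big(\|f\|_\infty+\sum_{i\le j}U_ih_i^{\nu-2}\Big).$$

Take expectations and sum the geometric series. ∎

### B. Establishing the cost of Algorithm 2

*Lemma 4:* In Algorithm 1, suppose that an initial cell contains $x^*$. Suppose also that $e_Q\le\max(u,d_Q/2)$ for all cells of levels $i_0,\dots,i_1$. Then after level $i$ we have $v\le f^*+2uh_i^\nu$, and at most $N_i(6u)$ cells are retained. The candidate set contains $x^*$.

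*Proof:* Let $Q\ni x^*$ be active at level $i$. Then $e_Q\le u$, so processing $Q$ gives $v\le f^*+2uh_i^\nu$. Also $s_Q(x^*)\le u$, so $Q$ is retained, and the argument continues at the next level. Every retained cell $S$ satisfies $d_S-e_S\le3u$, and hence $d_S\le6u$. ∎

***Theorem 2:*** Let Assumptions 1 and 2 hold with $\nu<2$, and let $\varepsilon$ be sufficiently small. Then Algorithm 2 has mean error at most $C\varepsilon$, and

$$\mathbb ET\le C\big(L+[\ln_+(\delta/\varepsilon)]^{1+n/(2\nu)}\big).$$

The version with no target satisfies the same bounds with $\delta=1$.

*Proof:* With the parameters of $\operatorname{Search}(j,k)$, put

$$W=8^n+2^n\sum_{i=i_0}^{i_1}N_i(6u).$$

Lemma 2 gives $\|W\|_{L^p}\le C_pk^{1+n/(2\nu)}$. Let $G_{j,k}$ be the event that

$$D\big((1+2^\nu)h_j^\nu\big)\le3h_{i_0},\qquad \max_{i_0\le i\le i_1}U_i\le u,\qquad W\le2^k.$$

The first condition is automatic if $i_0=0$. Otherwise it fails with probability at most $C2^{-Ak\nu/2}$, by Lemma 2. Lemma 3 controls the second condition, and Markov's inequality with $p=3$ controls the third. For large $A$ we obtain

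$$\mathbb P(G_{j,k}^c)\le C4^{-k}. \tag{10}$$

Every call with $j\ge1$ starts with

$$v-f^*\le\delta+h_{j-1}^\nu\le(1+2^\nu)h_j^\nu.$$

Every call with $j=0$ starts from the cell $B$. So on $G_{j,k}$ an initial cell contains $x^*$, and Lemma 4 applies. The call then processes at most $W$ cells, is not cut off, and ends with

$$v-f^*\le2A\sqrt k\,2^{-k\nu}h_j^\nu. \tag{11}$$

In all cases its cost is at most $C(W+2^k\mathbf 1_{G_{j,k}^c})$. By (10), this has $L^2$ norm at most $Ck^{1+n/(2\nu)}$.

Once $k$ exceeds a constant, (11) ends stage $j$, so call $k+1$ is made only on $G_{j,k}^c$. By Cauchy–Schwarz, each stage has expected cost at most $C\sum_kk^{1+n/(2\nu)}2^{-k}\le C$. There are $J+1\le CL$ stages. Adding the cost of step 2 proves the bound on $\mathbb ET$.

Before step 2 we have $v-f^*\le2h_J^\nu\le C\delta'$. By (10) and (11), the final mean error is at most

$$C\delta'\big(\sqrt k\,2^{-k\nu}+4^{-k}\big)\le C\delta'2^{-k\nu/2}\le C\varepsilon.$$

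With no target, $J=0$, and the error on $G_{0,k}^c$ is at most $2\|f\|_\infty$. By Cauchy–Schwarz, this event contributes at most $C2^{-k}\le C\varepsilon$. ∎

### C. Establishing the cost of Algorithm 3

*Lemma 5:* If $\nu>2$, then for all $m\ge1$ and $u\ge1$,

$$\Big\|\sum_{i\le m}N_i(6u)\Big\|_{L^2}\le C(u^{n/\nu}+m).$$

*Proof:* Put $l=\lceil\nu^{-1}\log_2(6u)\rceil$. The levels $i<l$ contribute at most $C2^{ln}\le Cu^{n/\nu}$.

At level $i=j+l$, each counted cell meets $\{f\le f^*+h_j^\nu\}$. With $R_j=D(h_j^\nu)/h_j$, it follows that

$$N_i(6u)\le\min\{2^{ln}N_j,\ (2^lR_j+2)^n\}\le C+C2^{ln}\min(N_j,R_j^n).$$

Let $a=(\nu-2)/4$. Lemma 1 gives $\mathbb P(R_j>h_j^a)\le Ch_j^{2a}$. Therefore

$$\|\min(N_j,R_j^n)\|_{L^2}\le h_j^{an}+C\|N_j\|_{L^4}\,h_j^{a/2},$$

which is summable over $j$ by Lemma 2. ∎

***Theorem 3:*** Let Assumptions 1 and 2 hold with $\nu>2$, and let $\varepsilon$ be sufficiently small. Then Algorithm 3 has mean error at most $C\varepsilon$, and

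$$\mathbb ET\le C\big(\ln L+[\ln_+(\delta^2/\varepsilon)]^{n/(2\nu)}\big).$$

The version with no target satisfies the same bounds with $\delta=1$.

*Proof:* Let $F_i$ be the event that $e_Q>u_i$ for some cell of level at most $i$. For large $A$, Lemma 3 and a union bound give

$$\mathbb P(F_i)\le Ce^{-\beta(k+i)},\qquad\beta=2n+\nu+4. \tag{12}$$

Since $k\le L+2$ and $\nu>2$, for small $\varepsilon$ we also have

$$2u_ih_i^\nu\le\varepsilon\quad\text{whenever }h_i\le\varepsilon. \tag{13}$$

*Termination.* Let $G_m$ be the event that, for all $i\ge m$, $F_i$ does not occur and $D(4u_ih_i^\nu)\le h_{i^+}$. By Lemma 1 and (12),

$$\mathbb P(G_m^c)\le C\sum_{i\ge m}\sqrt{k+i}\;2^{-2\gamma i}\le C2^{-\gamma(m-m_0)}.$$

On $G_m$, each visited level $i\ge m$ of round $m$ ends with

$$v\le f^*+2u_ih_i^\nu,\qquad x^*\in X_i\subseteq\{f\le f^*+4u_ih_i^\nu\}. \tag{14}$$

For $i=m$, this follows from Lemma 4 and $e_Q\le u_m$. Suppose that it holds at a level $i$ other than the last. The last set in (14) contains the current best point and all later ones, and it has diameter at most $h_{i^+}$. Hence $P_{i^+}$ satisfies the inclusions in test (b). In particular it contains $x^*$, and $e_Q\le u_{i^+}$ then gives (14) at level $i^+$.

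At the last level, (13) and (14) give test (a). So round $m+1$ is reached only on $G_m^c$.

*Cost.* A round has at most $C\ln L$ refinement steps. On $F_m$, its exploration costs at most $C2^{mn}$. Off $F_m$, Lemmas 4 and 5 apply. By (12), the cost of round $m$ is therefore bounded by a variable of $L^2$ norm at most

$$C\big((k+m)^{n/(2\nu)}+m+\ln L\big).$$

Apply Cauchy–Schwarz and sum over $m\ge m_0$. Since $m_0\le C(1+\ln k)$, this gives $\mathbb ET\le C(k^{n/(2\nu)}+\ln L)$.

*Error.* Suppose that round $m$ passes the tests with $f(z)-f^*>\varepsilon$. If every refinement patch contains $x^*$, then by (13) the event $F_i$ occurs at the last level, where $h_i\le\varepsilon$.

Otherwise, let $P_{i^+}$ be the first patch that misses $x^*$. By test (b), $x^*\notin X_i$. This forces $F_i$: by Lemma 4 if $i=m$, and because $x^*\in P_i$ if $i>m$. Test (b) also gives $\|z-x^*\|>h_{i^+}\ge4^{-i}$. Test (a) gives $f(z)\le f^*+\delta+\varepsilon$. Thus $D(\delta+\varepsilon)>4^{-i}$.

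Lemma 1 and (12) now yield

$$\mathbb P(f(z)-f^*>\varepsilon)\le\sum_{h_i\le\varepsilon}\mathbb P(F_i)+C(\delta+\varepsilon)\sum_i16^i\,\mathbb P(F_i)\le C\varepsilon+C(\delta+\varepsilon)e^{-k}.$$

The error never exceeds $\delta+\varepsilon$, and $\delta^2e^{-k}\le\varepsilon$. The mean error is therefore at most $C\varepsilon$.

With no target, an error above $\varepsilon$ still forces some $F_i$. Since $k\ge L$, this has probability at most $C\varepsilon^2$. The error is at most $2\|f\|_\infty$, and Cauchy–Schwarz completes the proof. ∎

Running Algorithms 2 and 3 with $\varepsilon/C$ in place of $\varepsilon$ proves the upper bounds in Theorem 1.

*Remark 2:* These proofs use only $f^*\le f_0\le f^*+\delta$. The upper bounds hold however the target is chosen in this interval.

### D. Establishing optimality

Fix an algorithm with mean error at most $\varepsilon$. Count its output as one more evaluation, and represent its randomization by an independent seed. Let $T_j$ be the number of evaluations whose distance from $x^*$ lies in $[h_j,7h_j]$. Then

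$$\sum_jT_j\le3(T+1). \tag{15}$$

Put $B_0=[1/8,7/8]^n$ and $\kappa=\mathbb P(x^*\in B_0)$. Subtracting a large multiple of a bump supported in $B_0$ puts the minimizer in $B_0$ with positive probability. So $\kappa>0$, by (4).

For $j\ge6$, define

$$\Omega_j=\{x^*\in B_0,\ V_j\le Rh_j^\nu\}.$$

By Lemma 3, we can fix $R$ so that $\mathbb P(\Omega_j)\ge\kappa/2$ for every $j\ge6$ if $\nu<2$, and for $j=6$ if $\nu>2$.

For a cell $Q$ of level $j\ge6$ that meets $B_0$, let $Q'=Q+4h_j\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. The cubes $3Q$ and $3Q'$ lie in $B$. The distance from any point of one to any point of the other is in $[h_j,7h_j]$.

The first lemma hides a well whose depth is compatible with the target.

*Lemma 6:* Let $\delta>0$ and $j\ge6$, with $j=6$ if $\nu>2$. Put $h=h_j$ and $\tau=\min(\delta,h^\nu)$. If $m\ge1$ is an integer and $\mathbb ET_j\le\kappa m^n/16$, then

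$$\varepsilon\ge c\,\tau^2h^{-\nu}\exp(-Cm^{2\nu}).$$

*Proof:* Divide each $Q'$ into $m^n$ equal cubes $S$. Over all $Q$, these cubes have disjoint interiors. Put $\chi_S=h^\nu\varphi_{S/3}$. This function is supported in the interior of $S$, and $\|\chi_S\|_{\mathcal H}\le Cm^\nu$.

Let $E_S$ be the event that all of the following hold:

- $\Omega_j$ occurs, $\zeta\le1/2$, and $x^*$ lies in the cell $Q$ from which $S$ arises;
- no evaluation lies in the interior of $S$;
- $|I(\chi_S)|\le R'm^{2\nu}$.

We have $\mathbb P(\Omega_j,\ \zeta\le1/2)\ge\kappa/4$ and $\mathbb P(T_j\ge m^n)\le\kappa/16$. Apply (7) with $a=0$ to $\chi_S/(Cm^\nu)$, for each of the $m^n$ positions of $S$ in $Q'$. For a large constant $R'$, independent of $m$, the third condition then fails for some $S$ arising from a cell $Q\ni x^*$ with probability at most $\kappa/16$. Hence

$$\sum_S\mathbb P(E_S)\ge\kappa/8.$$

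On $E_S$, the function $a\mapsto\min(f-a\chi_S)$ is $h^\nu$-Lipschitz. It equals $f^*$ at $a=0$, and is at most $f^*-h^\nu$ at $a=R+1$. So it lies in $[f^*-\tau/2,\ f^*-\tau/4]$ for a set of $a\in[0,R+1]$ of length at least $\tau/(4h^\nu)$.

For such $a$, the same number $f_0$ is an admissible target for $f-a\chi_S$, with the same conditional density $1/\delta$. Given this target and the same seed, the algorithm behaves identically on the two functions. The perturbed instance therefore belongs to the event

$$A_S=\{x^*\in\operatorname{int}S,\ f(\hat x)-f^*\ge\tau/4\}.$$

Apply (4) with $\psi=a\chi_S$ to the conditional probability of $A_S$ given $f$, and integrate over $a\in[0,R+1]$. This gives

$$(R+1)\,\mathbb P(A_S)\ge e^{-Cm^{2\nu}}\frac{\tau}{4h^\nu}\,\mathbb P(E_S).$$

The events $A_S$ are disjoint, so $\varepsilon\ge(\tau/4)\sum_S\mathbb P(A_S)$. ∎

The next two lemmas limit the number of levels that can be skipped when the target is exact. Both use the following consequence of Markov's inequality and Lemma 1:

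$$\mathbb P(\|\hat x-x^*\|>h)\le\sqrt\varepsilon+C\sqrt\varepsilon/h^2\le C\varepsilon^{1/4}\qquad\text{for }h\ge\varepsilon^{1/8}. \tag{16}$$

*Lemma 7:* Let $\nu<2$ and $\delta=0$, and let $\varepsilon$ be sufficiently small. Then $\mathbb P(T_j\ge1)\ge c$ for all $j\ge6$ with $h_j\ge\varepsilon^{1/8}$.

*Proof:* Write $h=h_j$. Let $E_Q$ be the event that $\Omega_j$ occurs, $x^*\in Q$, $\hat x\in3Q$, and

$$|I(\psi_Q)|\le R',\qquad|I(\psi_{Q'})|\le R'.$$

For a large constant $R'$, (7) and (16) give $\sum_Q\mathbb P(E_Q)\ge\kappa/4$.

On $E_Q$, consider the first evaluation in $3Q\cup3Q'$. If it lies in $3Q'$, then $T_j\ge1$. Let $E_Q^\circ$ be the part of $E_Q$ on which it lies in $3Q$. On this part we move the minimizer without changing the minimum value. Define

$$w=\min_{\psi_{Q'}>0}\frac{f-f^*}{\psi_{Q'}},\qquad\tilde f=f+w(\psi_Q-\psi_{Q'}).$$

Since $x^*$ is unique, $f-f^*$ is bounded away from zero on $3Q'$. So the minimum defining $w$ is attained, and $0<w\le R$. It follows that $\min\tilde f=f^*$, and that all minimizers of $\tilde f$ lie in $3Q'$.

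The algorithm receives the same target on $f$ and $\tilde f$. It also receives the same answers until it first enters $3Q\cup3Q'$. Thus $\tilde f$ belongs to the event

$$A_Q=\{x^*\in3Q',\text{ and some evaluation lies in }3Q\},$$

which implies $T_j\ge1$.

To compare probabilities, write $f=g+\xi\psi_Q+\xi'\psi_{Q'}$ as in (5), and fix $g$ and the seed. On $E_Q^\circ$ we have $f^*=\min_Qg+\xi h^\nu$. Hence $w=\xi'-b(\xi)$, where

$$b(\xi)=\sup_{\psi_{Q'}(x)>0}\frac{\min_Qg+\xi h^\nu-g(x)}{\psi_{Q'}(x)}.$$

This is a supremum of affine functions with slopes at least $1$. So $b$ is convex, and $b'\ge1$ almost everywhere on the interval where it is finite. In these coordinates, $f\mapsto\tilde f$ is the map

$$(\xi,\xi')\mapsto\big(\xi+\xi'-b(\xi),\ b(\xi)\big).$$

It is injective, and locally Lipschitz for $\xi$ in the interior of that interval. Its Jacobian has absolute value $b'(\xi)\ge1$.

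On $E_Q^\circ$, the map moves each coordinate by at most $R$. The matrix $\Gamma$ and the vector $\Gamma(\xi,\xi')^{T}$ in (5) are bounded there, so the Gaussian density changes by a bounded factor. Changing variables gives $\mathbb P(A_Q)\ge c\,\mathbb P(E_Q^\circ)$.

An outcome belongs to at most $C$ of the events $E_Q$ and $A_Q$. Summing over $Q$ proves the lemma. ∎

*Lemma 8:* Let $\nu>2$ and $\delta=0$, and fix an integer $M>2\nu+n$. Let $\varepsilon$ be sufficiently small, and let $j$ exceed a suitable constant, with $h_j\ge\varepsilon^{1/8}$. Then, with probability at least $\kappa/8$, some evaluation has distance from $x^*$ in $(h_j^M,2h_j]$.

*Proof:* Write $h=h_j$ and $\rho=h^M$. By Lemma 3 and (16), there is a constant $R'$ such that the event

$$E=\{x^*\in B_0,\ V_{Mj}\le R'\rho^2,\ |f^*|\le R',\ \|\hat x-x^*\|\le h\}$$

has probability at least $\kappa/4$. On $E\cap\{x^*\in Q\}$, there is a first evaluation $y_Q$ in $3Q$, and $\|y_Q-x^*\|\le2h$. We bound the probability of

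$$E_Q=E\cap\{x^*\in Q,\ \|y_Q-x^*\|\le\rho\}.$$

Write $f=g+(a+bx_1)\varphi_Q$ as in (5). By Assumption 1, the density of $(a,b)$ is at most $Ch^{-2\nu}$. Fix $g$ and the seed. Then $y_Q$ depends only on the target $f^*$. On $E_Q$ we have $f^*=a+\min_Q(g+bx_1)$, so the substitution $(a,b)\mapsto(f^*,b)$ preserves area.

Take two pairs $(a,b)$ and $(a',b')$ in $E_Q$ with the same $f^*$. The points $y_Q$ and $y_Q+\rho\mathbf e_1$ lie in $2Q$, and are within $2\rho$ of both minimizers. At these two points, both functions take values in $[f^*,f^*+R'\rho^2]$. Subtracting gives $|b-b'|\le2R'\rho$.

Since $|f^*|\le R'$, it follows that $\mathbb P(E_Q)\le C\rho h^{-2\nu}$. The sum over $Q$ is at most $Ch^{M-2\nu-n}$, which is below $\kappa/8$ for large $j$. ∎

We can now finish the proof of the main theorem.

*Proof of the lower bounds in Theorem 1:* First let $\delta=0$. For $\nu<2$, Lemma 7 applies to at least $cL$ levels, so (15) gives $\mathbb ET\ge cL$. For $\nu>2$, apply Lemma 8 at the levels $j=j_0(M+1)^i$, with $j_0$ a large constant. At least $c\ln L$ of these are admissible, and their distance intervals are disjoint. Hence $\mathbb ET\ge c\ln L$.

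An algorithm that knows $f^*$ can simulate any inexact target. These two bounds therefore hold for every $\delta$.

It remains to obtain the second terms in (2). Put $\Lambda=\ln_+(\delta/\varepsilon)$ if $\nu<2$, and $\Lambda=\ln_+(\delta^2/\varepsilon)$ if $\nu>2$. We may assume that $\Lambda$ exceeds a large constant, since otherwise the first terms dominate. Set $m=\lfloor c_1\Lambda^{1/(2\nu)}\rfloor$, with $c_1$ a small constant.

For $\nu<2$, at least $c\Lambda$ levels $j\ge6$ satisfy $\sqrt{\delta\varepsilon}\le h_j^\nu\le\delta$. At each of them, the conclusion of Lemma 6 would give

$$\varepsilon\ge c\,\varepsilon\exp(\Lambda/2-Cm^{2\nu}),$$

which is false. So $\mathbb ET_j\ge cm^n$ at each of these levels, and (15) gives $\mathbb ET\ge c\Lambda^{1+n/(2\nu)}$.

For $\nu>2$, take $j=6$. Then $\tau^2h_j^{-\nu}\ge c\delta^2=c\varepsilon e^\Lambda$, and the same argument gives $\mathbb ET\ge c\Lambda^{n/(2\nu)}$.

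Finally, an algorithm with no target is an algorithm for $\delta=1$ that ignores $f_0$. ∎

## V. Results

We now apply Theorem 1 to two standard models.

*Matérn fields.* Let $f$ be a continuous stationary field with spectral density $S(\omega)\asymp(1+|\omega|)^{-2\nu-n}$. Its Cameron–Martin space on $\mathbb R^n$ is $H^{\nu+n/2}(\mathbb R^n)$, with an equivalent norm [22]. Restriction to $B$ does not increase the norm, so Assumption 1 holds.

For Assumption 2, split the integral $K(x,y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega$ at $|\omega|=1/h$. The high frequencies contribute $O(h^{2\nu})$. If $q+1>2\nu$, the low frequencies have a degree-$q$ Taylor remainder of at most

$$Ch^{q+1}\int_{|\omega|\le1/h}|\omega|^{q+1}S(\omega)\,d\omega\le Ch^{2\nu}.$$

Theorem 1 thus applies to every Matérn field with $\nu\ne2$. Table I gives the resulting costs.

**TABLE I:** Order of the optimal expected cost for $\delta=\varepsilon^\alpha$, with $\alpha\ge0$ fixed and $L=\ln(1/\varepsilon)\to\infty$.

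| Information | $0<\nu<2$ | $\nu>2$ |
|---|---|---|
| No target, or $\alpha<1/2$ | $L^{1+n/(2\nu)}$ | $L^{n/(2\nu)}$ |
| $1/2\le\alpha<1$ | $L^{1+n/(2\nu)}$ | $\ln L$ |
| $\alpha\ge1$, or exact target | $L$ | $\ln L$ |

*Brownian motion.* Add an independent standard normal constant to Brownian motion on $[0,1]$. This changes the optimal cost by at most one evaluation, made at $0$. Then $K(x,y)=1+\min(x,y)$ and $\|\psi\|_{\mathcal H}^2=\psi(0)^2+\int_0^1(\psi')^2$. Both assumptions hold with $n=1$ and $\nu=1/2$, so

$$\operatorname{cost}(\varepsilon,\delta)\asymp\ln(1/\varepsilon)+[\ln_+(\delta/\varepsilon)]^2.$$

With no target, the optimal order is $\ln^2(1/\varepsilon)$, which matches the upper bound of [9]. It follows that every method with no target and a fixed budget of $N\ge1$ evaluations has mean error at least $e^{-C\sqrt N}$. With an exact target, the optimal expected cost drops to order $\ln(1/\varepsilon)$.

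## VI. Conclusions

For Gaussian objective functions satisfying Assumptions 1 and 2 with $\nu\ne2$, this paper determines the order of the average cost of global optimization at every target accuracy $\delta\in[0,1]$. Three conclusions bear on the design of hybrid schemes such as that of [1]:

- For $\nu>2$, an accurate target combined with local refinement gives expected cost of order $\ln\ln(1/\varepsilon)$. Without a target, every method needs a power of $\ln(1/\varepsilon)$.
- Among target accuracies $\delta=\varepsilon^\alpha$, the saving begins at $\alpha=1/2$ for $\nu>2$, and at $\alpha=1$ for $\nu<2$.
- In fixed dimension, derivative information cannot improve any of these orders.

The constants depend on the dimension, and this dependence has not been estimated. Only evaluations are counted, and the algorithms use the law of $f$ and the value of $\delta$. The critical case $\nu=2$, upper bounds for fixed budgets, and the average cost of Δ-DOGS itself are left for future work.
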